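# Stochastic Interpolants: A Short Proof of the Transport Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the main theorem of Albergo, Boffi, and Vanden-Eijnden: a stochastic interpolant has a smooth positive density, which solves a transport equation with a smooth, square-integrable velocity. The proof rests on the heat equation for one Gaussian kernel and a single bound on its derivatives. It needs no Fourier analysis and no passage from weak to classical solutions, and it covers nonlinear interpolants and arbitrary couplings under weaker hypotheses than the original. One part of the published statement, pointwise regularity up to $t=0$ and $t=1$, is false, as an example with Gaussian marginals shows. We prove all the rest, together with a weak form of the equation up to the endpoints. Two supplements recover pointwise regularity on $[0,1]$ for smooth independent data and bound the kinetic energy uniformly in time for every coupling.

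## 1 Introduction

### 1.1 Background and motivation

Flow-based and diffusion-based generative models move samples along a curve of densities joining a base $\rho_0$ to a target $\rho_1$. Albergo, Boffi, and Vanden-Eijnden (2025), hereafter ABV, construct such curves as the laws of stochastic interpolants. A typical one is

$$x_t=(1-t)x_0+tx_1+\sqrt{2t(1-t)}\,z,$$

with $x_0\sim\rho_0$, $x_1\sim\rho_1$, and $z$ an independent standard Gaussian. Their main theorem ("Stochastic interpolant properties", ABV, Section 2.2) asserts that the density $\rho$ of $x_t$ is smooth and positive, and that it is transported by the smooth, square-integrable velocity $b(t,x)=\mathbb E[\dot x_t\mid x_t=x]$. Their training objectives, ODEs, and SDEs are all built on this result.

The original proof estimates five Fourier transforms and then returns to real space. We stay in real space, guided by the following observation:

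> *Given $(x_0,x_1)$, the density and the current of the interpolant are linear combinations of derivatives of one Gaussian, with coefficients that do not depend on $x$. One integrable random variable therefore dominates all their spatial derivatives, and averaging yields the equation and the regularity together.*

### 1.2 Main contributions and organization

- In Section 2 we state the theorem (Theorem 3). Its entire proof is Appendix A.1, which uses no other result of this paper. The score formula, the Fokker–Planck equations, and the quadratic objectives follow in a few lines.
- In Section 3.1 we disprove the pointwise regularity that ABV assert at $t=0$ and $t=1$. This is the only part of their statement missing from Theorem 3.
- In Sections 3.2 and 3.3 we give two supplements. The first is a setting in which the published statement holds in full. The second is a bound on $\int|b|^2\rho$ that is uniform in time.

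Section 4 compares the argument with earlier proofs, and Section 5 concludes.

### 1.3 Related work

**Characteristic functions.** The Fourier approach comes from Albergo and Vanden-Eijnden (2023). Its extension by ABV is the only earlier proof we know that addresses all the conclusions for nonlinear interpolants and general couplings.

**Flow matching.** The closest argument to ours is the averaging of conditional continuity equations by Lipman et al. (2023, Theorems 1 and 3) and Tong et al. (2024, Theorem 3.1). We take this idea from them. They assume that derivatives and expectations can be exchanged. Lipman et al. (2024, Theorem 3) justify the exchange when the conditioning variable has bounded support, which excludes the positive densities considered here.

**Test functions.** The chain rule and the tower property give the transport equation in weak form (Liu et al., 2023; Wald and Steidl, 2025). A recent version for a Gaussian base is Huang et al. (2027, Theorem 2.2), where the classical form is conditional on the existence of the relevant derivatives.

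**Gaussian smoothing.** Mollifying a density together with its current is a classical device (Ambrosio et al., 2008, Section 8.1), and the score identity is Tweedie's formula (Efron, 2011). Gaussian smoothing is used for linear interpolants with a Gaussian base by Gao et al. (2024), and with a constant noise level by Guan et al. (2026). We know of no earlier source for Propositions 5 and 7.

### 1.4 Notation

We write $g$ for the standard Gaussian density on $\mathbb R^d$, $\partial^k$ for the spatial derivative with multi-index $k$, and $\mathsf{FI}(\rho)=\int|\nabla\log\rho|^2\rho$. Test functions are elements of $C_0^\infty(\mathbb R^d)$, the smooth functions with compact support. For a random vector, $\|\xi\|_2=(\mathbb E|\xi|^2)^{1/2}$.

For an interval $T$, the space $C^j(T;C^p)$ consists of the scalar or vector functions $f$ such that $\partial_t^l\partial^kf$ exists and is jointly continuous on $T\times\mathbb R^d$ for all $l\le j$ and $|k|\le p$.

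## 2 Stochastic interpolant framework

### 2.1 Definitions and assumptions

**Definition 1 (Stochastic interpolant).** Let $(x_0,x_1)$ be any coupling of the densities $\rho_0$ and $\rho_1$, and let $z\sim g$ be independent of it. A stochastic interpolant is a process

$$x_t=I_t+\gamma(t)z,\qquad I_t=I(t,x_0,x_1),\qquad t\in[0,1],$$

where:

1. $I$ is measurable and continuously differentiable in $t\in[0,1]$, with $I_0=x_0$ and $I_1=x_1$;
2. $\gamma(0)=\gamma(1)=0$, $\gamma>0$ on $(0,1)$, and $\gamma^2\in C^1([0,1])$.

We set

$$L=\sup_{t\in[0,1]}|\dot I_t|,\qquad \kappa=\tfrac12\tfrac{d}{dt}\gamma^2 .$$

Thus $\kappa$ is continuous on $[0,1]$ and equals $\gamma\dot\gamma$ on $(0,1)$.

**Assumption 2.** The densities $\rho_0$ and $\rho_1$ are positive and $C^1$, with $\mathsf{FI}(\rho_0),\mathsf{FI}(\rho_1)<\infty$. Moreover, $\mathbb EL^2<\infty$.

These requirements are weaker than those of ABV. They ask for $C^2$ wherever we ask for $C^1$, and their hypotheses include $|\dot I_t|\le C_1|x_1-x_0|$ and $\mathbb E|\dot I_t|^4\le M_1$. Hence $L\le C_1|x_1-x_0|\le C_1\int_0^1|\dot I_t|\,dt$, and Jensen's inequality gives $\mathbb EL^4\le C_1^4M_1$.

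The velocity is defined by

$$b(t,x)=\mathbb E[\dot I_t+\dot\gamma(t)z\mid x_t=x],\qquad 0<t<1. \tag{2.1}$$

At an endpoint $\dot\gamma$ need not exist. There we use the value that ABV adopt (see their proof and their Section 4.3):

$$b(i,x)=\mathbb E[\dot I_i\mid x_i=x]-\kappa(i)\nabla\log\rho_i(x),\qquad i=0,1. \tag{2.2}$$

If $\dot\gamma(i)$ exists, then (2.2) agrees with (2.1), because $\kappa(i)=0$ and $\mathbb E[z\mid x_i]=0$.

### 2.2 Transport equation, score, and objectives

**Theorem 3 (Density and velocity).** *Under Assumption 2, the following hold.*

1. *For every $t\in[0,1]$, the law of $x_t$ has an everywhere positive density $\rho(t,\cdot)$, with $\rho(0)=\rho_0$ and $\rho(1)=\rho_1$.*

2. *For every $p\in\mathbb N$, $\rho\in C^1((0,1);C^p)$ and $b\in C^0((0,1);C^p)$. At every point of $(0,1)\times\mathbb R^d$,*
$$\partial_t\rho+\nabla\cdot(b\rho)=0. \tag{2.3}$$

3. *For every $t\in[0,1]$, $\int|b(t,x)|^2\rho(t,x)\,dx<\infty$.*

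4. *For every test function $\phi$, the map $t\mapsto\int\phi\rho\,dx$ is $C^1$ on $[0,1]$, the map $t\mapsto\int\phi\,b\rho\,dx$ is continuous on $[0,1]$, and*
$$\frac d{dt}\int\phi\rho\,dx=\int\nabla\phi\cdot b\rho\,dx\qquad\text{for all }t\in[0,1]. \tag{2.4}$$

The proof, in Appendix A.1, averages the heat equation for the conditional density of $x_t$. Part 4 also shows that (2.2) is the only endpoint value compatible with continuity of the current $b\rho$.

The same computation gives the other basic facts of the framework, as shown in Appendix A.2.

**Corollary 4 (Score, Fokker–Planck equations, objectives).** *The score $s=\nabla\log\rho$ lies in $C^1((0,1);C^p)$ for every $p$. For $0<t<1$,*

$$s(t,x)=-\gamma^{-1}\,\mathbb E[z\mid x_t=x],\qquad b=v-\kappa s,\qquad v(t,x):=\mathbb E[\dot I_t\mid x_t=x], \tag{2.5}$$

*and for any $\epsilon(t)\ge0$,*

$$\partial_t\rho+\nabla\cdot\big((b\pm\epsilon s)\rho\big)=\pm\epsilon\Delta\rho .$$

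*Moreover, $b(t,\cdot)$ and $s(t,\cdot)$ are the unique continuous minimizers of*

$$f\mapsto\mathbb E\big[\tfrac12|f(x_t)|^2-\xi\cdot f(x_t)\big], \tag{2.6}$$

*for $\xi=\dot x_t$ and $\xi=-z/\gamma(t)$, respectively.*

## 3 Endpoints and extensions

### 3.1 Failure of pointwise regularity at the endpoints

ABV state part 2 of Theorem 3 with $[0,1]$ in place of $(0,1)$. This cannot hold in general, since their assumptions allow $\rho(0)=\rho_0$ to be $C^2$ but not $C^3$. Assuming smooth marginals does not repair it.

**Proposition 5 (Counterexample).** *Let $d=1$ and $x_0\sim g$. Set $x_1=-x_0$ if $|x_0|\le1$ and $x_1=x_0$ otherwise, and let*

$$x_t=(1-t)x_0+tx_1+t(1-t)z .$$

*Then $\rho_0=\rho_1=g$ and all the hypotheses of ABV hold. However, $b(0,\cdot)$ has no continuous version, and $t\mapsto\rho(t,1)$ is discontinuous at $t=0$.*

The proof is in Appendix A.3. The coupling opens a gap of width $2t$ next to $x=1$, and noise of size $t$ fills it only in part.

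### 3.2 Spatially linear interpolants with independent data

In the most common setting, smooth marginals are enough.

**Proposition 6 (Regularity on the closed interval).** *In addition to Assumption 2, suppose that:*

- *$x_0$ and $x_1$ are independent;*
- *$I_t=\alpha(t)x_0+\beta(t)x_1$ with $\alpha,\beta\in C^1([0,1])$;*
- *$\rho_0$ and $\rho_1$ are smooth and bounded, with bounded derivatives of every order.*

*Then part 2 of Theorem 3 holds with $[0,1]$ in place of $(0,1)$.*

The proof, in Appendix A.4, lets $\rho_0$ serve as the kernel near $t=0$, and $\rho_1$ near $t=1$.

### 3.3 Uniform control of the kinetic energy

The statement of ABV requires $\int|b|^2\rho$ to be finite at each time. Their time-integrated objective also needs it to be integrable in time, which they infer from continuity at the endpoints. In view of Proposition 5, we give an argument that does not rely on such continuity.

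**Proposition 7 (Uniform energy bound).** *Under Assumption 2, for $0<t<1$,*

$$\sqrt{\mathsf{FI}(\rho(t))}\le\sqrt{(d+2)\,\mathsf{FI}(\rho_0)}+\big(1+\sqrt{d+4}\big)\frac{t\,\|L\|_2}{\gamma^2(t)} . \tag{3.1}$$

*If also $\gamma^2\in C^2([0,1])$, as ABV assume, then $\sup_{t\in[0,1]}\int|b|^2\rho\,dx<\infty$.*

The proof is in Appendix A.5. Consequently, the time integral of (2.6) with $\xi=\dot x_t$ has a finite minimum, and $b$ is its only continuous minimizer on $(0,1)\times\mathbb R^d$.

## 4 Connections with other proofs

The table lists what each conclusion requires in the original proof and in ours.

| Conclusion | ABV | Appendix A.1 |
|---|---|---|
| Regularity of $\rho$ | three Fourier estimates and inversion | the bound (A.3) |
| Regularity of $b$ | Gaussian integration by parts, two more Fourier estimates, and inversion | the same bound |
| Positivity | a separate convolution argument | the kernel is positive |
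| Transport equation | derived in Fourier space and inverted | the average of (A.2) |
| Time derivatives of $I$ and $\gamma^2$ used | two | one |
| Moments used | fourth | second |

The short derivations in Section 1.3 establish only part of the theorem. The test-function argument gives a weak equation. To finish from there, one must still represent $\rho$ and $b\rho$ by a kernel and prove that they are regular. Our proof shows that this remaining step already contains the equation, so the weak derivation can be dropped.

The flow-matching argument is written in terms of the conditional velocity $\dot I_t+\dot\gamma(x-I_t)/\gamma$, which is unbounded in $x$. We write the conditional current as $\dot I_tK-\kappa\nabla K$, where $K$ is the conditional density. In this form one bound justifies the exchange of derivative and expectation to all orders, with no support condition. The same form involves $\kappa$ rather than the possibly singular $\dot\gamma$, so it also yields the endpoint statement.

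## 5 Conclusion

The main theorem on stochastic interpolants follows from averaging the heat equation under one domination bound. For general couplings, the density and velocity are smooth at interior times, and the transport equation persists weakly at the endpoints. Pointwise regularity there requires further hypotheses, such as those of Proposition 6.

## Appendix A. Proofs

### A.1 Proof of Theorem 3

For $0<t<1$, define the random functions

$$K(t,x)=\gamma^{-d}g\Big(\frac{x-I_t}{\gamma}\Big),\qquad J(t,x)=\dot I_tK-\kappa\nabla K=\Big(\dot I_t+\dot\gamma\,\frac{x-I_t}{\gamma}\Big)K, \tag{A.1}$$

where the last equality uses $\nabla g(u)=-u\,g(u)$. The derivative of a Gaussian density with respect to its variance is half its Laplacian, so the chain rule gives

$$\partial_tK=-\dot I_t\cdot\nabla K+\kappa\Delta K=-\nabla\cdot J. \tag{A.2}$$

Every derivative of $g$ is bounded, and $\gamma$ is bounded away from zero on any compact interval $T\subset(0,1)$. Hence, for each multi-index $k$, there is a deterministic constant $C_{k,T}$ such that

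$$|\partial^kK|+|\partial^kJ|\le C_{k,T}\,(1+L)\qquad\text{on }T\times\mathbb R^d. \tag{A.3}$$

**Part 1.** Given $(x_0,x_1)$, the variable $x_t$ has density $K(t,\cdot)$, and $\dot x_t=\dot I_t+\dot\gamma(x_t-I_t)/\gamma$. By (A.1), (A.3), and Fubini's theorem, every test function satisfies

$$\mathbb E\phi(x_t)=\int\phi\,\mathbb EK\,dx,\qquad \mathbb E[\phi(x_t)\dot x_t]=\int\phi\,\mathbb EJ\,dx .$$

In other words,

$$\rho=\mathbb EK>0,\qquad b\rho=\mathbb EJ. \tag{A.4}$$

At $t=0$ and $t=1$ the interpolant equals $x_0$ and $x_1$, whose densities are positive by assumption.

**Part 2.** The functions $\partial^kK$, $\partial^kJ$, and $\partial_t\partial^kK=-\nabla\cdot\partial^kJ$ are continuous in $(t,x)$, and (A.3) dominates them by integrable random variables. By dominated convergence, these derivatives commute with $\mathbb E$ and have continuous expectations. Thus $\rho\in C^1((0,1);C^p)$ and $b=\mathbb EJ/\rho\in C^0((0,1);C^p)$. The expectation of (A.2) is (2.3).

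**Part 3.** For $0<t<1$, Jensen's inequality gives

$$\int|b|^2\rho\,dx\le\mathbb E|\dot x_t|^2\le\mathbb EL^2+d\,\dot\gamma^2(t). \tag{A.5}$$

At $t=i\in\{0,1\}$, Jensen's inequality and (2.2) give the bound $2\,\mathbb EL^2+2\kappa^2(i)\,\mathsf{FI}(\rho_i)$.

**Part 4.** Integrate by parts in the term $\kappa\nabla K$ of (A.1) if $0<t<1$, and in the term $\kappa\nabla\rho_i$ coming from (2.2) if $t=i$. In both cases,

$$\int\phi\,b\rho\,dx=\mathbb E\big[\phi(x_t)\dot I_t+\kappa(t)\nabla\phi(x_t)\big].$$

By dominated convergence, this is continuous on $[0,1]$, and so is $\int\phi\rho\,dx=\mathbb E\phi(x_t)$. Equation (2.3) gives (2.4) on $(0,1)$. Since the right-hand side of (2.4) is continuous on $[0,1]$, the mean value theorem extends the identity to the endpoints. ∎

### A.2 Proof of Corollary 4

The regularity of $s=\nabla\rho/\rho$ follows from Theorem 3. Conditioning as in (A.4) gives

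$$\mathbb E[\dot I_tK]=v\rho,\qquad \nabla\rho=-\gamma^{-2}\,\mathbb E[(x-I_t)K]=-\gamma^{-1}\rho\,\mathbb E[z\mid x_t=x].$$

With (A.1) and (A.4), this proves (2.5). Adding $\pm\epsilon\nabla\cdot(s\rho)=\pm\epsilon\Delta\rho$ to (2.3) gives the Fokker–Planck equations.

Finally, let $f_*(x)=\mathbb E[\xi\mid x_t=x]$. Since $\xi$ is square-integrable, the objective (2.6) equals $\frac12\int|f-f_*|^2\rho-\frac12\int|f_*|^2\rho$, possibly with the value $+\infty$. Uniqueness follows from $\rho>0$. ∎

### A.3 Proof of Proposition 5

By symmetry, $x_1\sim g$. The marginals are therefore smooth and positive, with finite Fisher information. The functions $I$ and $\gamma$ are polynomials, $|\dot I_t|=|x_1-x_0|\le2$, and $\ddot I_t=0$. So the hypotheses of ABV hold.

Since $\kappa(0)=0$, we have $b(0,x)=-2x\,\mathbf 1_{|x|\le1}$ almost everywhere. This function has no continuous version.

For $0<t\le\frac14$, the variable $I_t$ has the uniformly bounded density

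$$r_t(y)=g(y)\,\mathbf 1_{|y|>1}+\frac1{1-2t}\,g\Big(\frac y{1-2t}\Big)\mathbf 1_{|y|\le1-2t},$$

and (A.4) gives $\rho(t,1)=\mathbb E\,r_t\big(1-t(1-t)z\big)$. The integrand vanishes if $0<z<2$. It tends to $g(1)$ as $t\to0$ if $z<0$ or $z>2$. By bounded convergence,

$$\lim_{t\to0}\rho(t,1)=g(1)\big(1-\mathbb P(0<z<2)\big)<g(1)=\rho(0,1).\qquad∎$$

### A.4 Proof of Proposition 6

By symmetry, it suffices to work on an interval $T=[0,t_0]$, with $0<t_0<1$, on which $\alpha\ge\frac12$. Put $Y=(x-\beta x_1-\gamma z)/\alpha$. Conditioning on $(x_1,z)$ gives, for $t\in T$,

$$\rho=\alpha^{-d}\,\mathbb E\rho_0(Y),\qquad v\rho=\alpha^{-d}\,\mathbb E\big[(\dot\alpha Y+\dot\beta x_1)\rho_0(Y)\big].$$

Each spatial derivative of these integrands is continuous in $(t,x)$ and bounded by a constant times $1+|x|+|x_1|+|z|$. Also $\mathbb E|x_1|<\infty$, by independence and $|x_1-x_0|\le L$. Hence $\rho$ and $v\rho$ lie in $C^0(T;C^p)$ for every $p$.

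By (2.2) and (2.5), $b\rho=v\rho-\kappa\nabla\rho$ on $T$. So $b\rho$ lies in the same spaces, and so does $b$ because $\rho>0$. Finally, $\partial_t\partial^k\rho=-\nabla\cdot\partial^k(b\rho)$ for $t>0$, and the right-hand side is continuous up to $t=0$. The mean value theorem gives $\rho\in C^1(T;C^p)$ and (2.3) at $t=0$. ∎

### A.5 Proof of Proposition 7

We use a reflection of the noise, similar to the antithetic sampling of ABV (Section 6.1), and the classical control of Hellinger distances by Fisher information (Ibragimov and Has'minskii, 1981). Both steps are proved below.

**Reflection.** Fix $t\in(0,1)$. Set $h=(I_t-x_0)/\gamma$ and $U=z+h$, so that $x_t=x_0+\gamma U$ and $\|h\|_2\le t\|L\|_2/\gamma$. The pair $(x_t,U)$ has density

$$P(x,u)=\rho_0(x-\gamma u)\,\mathbb E[g(u-h)\mid x_0=x-\gamma u].$$

We compare it with $R(x,u)=\rho_0(x-\gamma u)g(u)$ and $Q(x,u)=\rho_0(x)g(u)$, using the norm $\|f\|_*^2=\iint|u|^2f^2\,dx\,du$.

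Let $\check P(x,u)=P(x,-u)$. For almost every $x$,

$$\rho(t,x)\,\mathbb E[U\mid x_t=x]=\tfrac12\int u\,\big(\sqrt P-\sqrt{\check P}\big)\big(\sqrt P+\sqrt{\check P}\big)\,du,$$

and $\int(\sqrt P+\sqrt{\check P})^2\,du\le4\rho(t,x)$. The Cauchy–Schwarz inequality, followed by the evenness of $Q$ in $u$, gives

$$\|\mathbb E[U\mid x_t]\|_2\le\big\|\sqrt P-\sqrt{\check P}\big\|_*\le2\big\|\sqrt P-\sqrt Q\big\|_* . \tag{A.6}$$

**Two comparisons.** The fundamental theorem of calculus gives

$$\int\big(\sqrt{\rho_0}(x-\gamma u)-\sqrt{\rho_0}(x)\big)^2dx\le\gamma^2\int|u\cdot\nabla\sqrt{\rho_0}|^2\,dx .$$

Since $\int|u|^2uu^{\mathsf T}g(u)\,du=(d+2)\,\mathrm{Id}$, it follows that

$$\big\|\sqrt R-\sqrt Q\big\|_*^2\le\tfrac14\gamma^2(d+2)\,\mathsf{FI}(\rho_0). \tag{A.7}$$

Next, substitute $y=x-\gamma u$ and apply the reverse triangle inequality in $L^2$ of the conditional law of $h$ given $x_0=y$. Using $\sqrt{g(u-h)g(u)}=e^{-|h|^2/8}g(u-h/2)$, we obtain

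$$\begin{aligned}\big\|\sqrt P-\sqrt R\big\|_*^2&\le\mathbb E\int|u|^2\big(\sqrt{g(u-h)}-\sqrt{g(u)}\big)^2du\\&=\mathbb E\Big[2d+|h|^2-2e^{-|h|^2/8}\big(d+\tfrac14|h|^2\big)\Big]\le\tfrac14(d+4)\,\|h\|_2^2 .\end{aligned} \tag{A.8}$$

By (2.5),

$$\gamma\sqrt{\mathsf{FI}(\rho(t))}=\|\mathbb E[z\mid x_t]\|_2\le\|\mathbb E[U\mid x_t]\|_2+\|h\|_2 .$$

Together with (A.6)–(A.8), this proves (3.1).

**The uniform bound.** Estimate (A.5) covers compact subsets of $(0,1)$, and Theorem 3 covers the two endpoints. By time reversal, it remains to consider small $t>0$. Note that $\kappa(0)\ge0$.

If $\kappa(0)>0$, then $t/\gamma^2(t)$ is bounded near $0$, and hence so is $\mathsf{FI}(\rho(t))$. By (2.5), $\int|b|^2\rho\le2\,\mathbb EL^2+2\kappa^2\,\mathsf{FI}(\rho(t))$ is bounded there too.

If $\kappa(0)=0$, we use the argument of Glaeser (1963). Put $a=\gamma^2$ and $M=\max|\ddot a|>0$. For $t\le\frac12$ we have $|\dot a(t)|\le Mt$, so $t-\dot a(t)/M\in[0,1]$. Taylor's theorem gives

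$$0\le a\big(t-\dot a(t)/M\big)\le a(t)-\frac{\dot a^2(t)}{2M}.$$

Thus $\dot\gamma^2=\dot a^2/(4a)\le M/2$, and (A.5) gives the bound. ∎
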